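# Three Payoff Values Suffice for Doubly Exponential Lower Bounds for Fictitious Play in Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Panageas, Patris, Skoulakis and Cevher showed that fictitious play can need $2^{\Omega(n\log n)}$ rounds to approach equilibrium in $n\times n$ identical payoff games, by making it climb a long path of increasing payoffs. We show that no such path is needed. In two-player identical payoff games whose payoffs come from one fixed set of three numbers in $[0,1]$, fictitious play with simultaneous updates can need $2^{\Omega(1/\epsilon)}$ rounds to reach an $\epsilon$-Nash equilibrium with $O(1/\epsilon^2)$ actions. With $n$ actions and $\epsilon=2^{-n}$, it can need $2^{2^{\Omega(n)}}$ rounds. Both bounds hold for every tie-breaking rule and for 99% of the initial profiles. Both are optimal up to the constant in the top exponent, even among games with arbitrary payoffs in $[0,1]$. The number three is also optimal: with two payoff values and ties broken by a fixed order, the empirical profile after $t$ rounds is a $7/t$-Nash equilibrium, whatever the size of the game.

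## 1 Introduction

In fictitious play, introduced by Brown [6], each agent repeatedly best responds to the empirical distribution of the opponent's past actions. The empirical strategies approach the set of Nash equilibria (NE) in two-player zero-sum games, by a theorem of Robinson [13], and in identical payoff games, by a theorem of Monderer and Shapley [11]. Panageas, Patris, Skoulakis and Cevher [12] showed that the second convergence can be very slow.

**Informal Theorem** [12]. *There is an $n\times n$ identical payoff game in which fictitious play, from a suitable initial profile and under every tie-breaking rule, takes $2^{\Omega(n\log n)}$ rounds to reach a $1/\mathrm{poly}(n)$-approximate NE.*

Their matrix contains a spiral with entries $1,2,\dots,2n-1$. The agents traverse it one improving deviation at a time, and each step takes longer than the previous one. This mechanism needs many different payoffs. If there are only $k$, then every sequence of improving deviations ends within $k-1$ steps. This suggests the following question.

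> *Q: How many distinct payoff values does a two-player identical payoff game need for fictitious play to be slow under every tie-breaking rule?*

**Our contributions.** The answer is three. Moreover, three fixed values already give the worst possible dependence on the accuracy, and a doubly exponential dependence on the number of actions.

**Theorem 1.1** (Main result, formally stated in Theorems 3.1 and 3.2). *There is a three-element set $V\subset[0,1]$ such that, in two-player identical payoff games with payoffs in $V$, the number of rounds that fictitious play needs to reach an $\epsilon$-NE can be*

1. *$2^{\Omega(1/\epsilon)}$, with $O(1/\epsilon^2)$ actions;*
2. *$2^{2^{\Omega(n)}}$, with $n$ actions and $\epsilon=2^{-n}$.*

*These bounds hold for every tie-breaking rule, with probability at least $0.99$ over a uniformly random initial profile. If there are only two payoff values in $[0,1]$ and each agent breaks ties by a fixed order, then $\lceil 7/\epsilon\rceil$ rounds always suffice.*

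**Remark 1.2.** For arbitrary payoffs in $[0,1]$, $2^{O(1/\epsilon)}$ rounds suffice (Proposition 2.2). Hence both lower bounds are tight up to the constant in the top exponent, and the second one requires an exponentially small $\epsilon$. Unlike the game of [12], our games have many equilibria. Our constructions also rely on the agents updating simultaneously, which is the model of [12].

**Related Work.** The closest works are [12] and the paper of Anagnostides, Panageas, Patris and Sandholm [3]. The latter extends the two-player $2^{\Omega(n\log n)}$ bound to follow the regularized leader. It also proves a bound for fictitious play that is doubly exponential in the number of *players*, using an improving path with exponentially many payoff values. Our doubly exponential bound uses two players and a game described by $O(n^2)$ bits.

Brandt, Fischer and Harrenstein [5] proved exponential lower bounds on the time until an equilibrium action is first played. They treat potential games, and also constant-sum games with three outcomes. That time is different from the time to reach an approximate NE. For zero-sum games, Daskalakis and Pan [7] obtained slow convergence under adversarial tie-breaking, while Abernethy, Lai and Wibisono [1] proved fast convergence for diagonal matrices under a fixed order. Wang [14] and Abernethy, Lazarsfeld and Wibisono [2] obtained slow convergence without ties.

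We borrow several ideas. As in [14, 2], we use symmetry to track a single score vector, remove ties by small offsets, and create initial scores with auxiliary actions. Persistent miscoordination under fictitious play appears in Fudenberg and Kreps [8]. Lemma 3.7 is a symmetric variant of the spiral of [12]. Appendix A uses chip-firing on a cycle [4], and a counter in the spirit of the long ascents known for local search [9, 10].

**Technical overview.** In our games the agents miscoordinate forever. They receive the lowest payoff in every round, and only their empirical strategies improve. Section 3.1 replaces each action of a symmetric integer game by a block of actions, and encodes each payoff as the density of a submatrix. Section 3.3 shows that fictitious play runs through one entire block at a time, and thereby simulates the integer game. The three values depend only on how much one action can gain on the played action in a single step.

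We apply this simulation to two integer games. The first is a staircase. The second is a counter with bounded entries, in which the usual exponentially large weights are replaced by exponentially different frequencies of play.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $e_i$ for the $i$-th standard basis vector, and superscripts indicate time. An *identical payoff game* is given by a matrix $A$: if the agents choose row $i$ and column $j$, both receive $A_{ij}$. It is a potential game with potential $x^\top Ay$. The *Nash gap* of a mixed profile is
$$\operatorname{gap}(x,y)=\max\Big\{\max_i\,[Ay]_i,\ \max_j\,[x^\top A]_j\Big\}-x^\top Ay .$$
The profile is an *$\epsilon$-NE* if its gap is at most $\epsilon$.

### 2.2 Fictitious Play

**Definition 2.1** (Fictitious play). The initial profile $(i^{(1)},j^{(1)})$ is arbitrary. In each round $t\ge2$, both agents choose an action of maximum *cumulative utility*:
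$$i^{(t)}\in\arg\max_i\sum_{s<t}A_{ij^{(s)}},\qquad j^{(t)}\in\arg\max_j\sum_{s<t}A_{i^{(s)}j}.$$
Let $\hat x^{(t)},\hat y^{(t)}$ be the empirical distributions of the first $t$ rounds, and let $\operatorname{gap}^{(t)}$ be their Nash gap. Let $\tau_\epsilon$ be the first $t$ with $\operatorname{gap}^{(t)}\le\epsilon$.

The next bound is the argument of [11] with the constants made explicit.

**Proposition 2.2.** *If all payoffs lie in $[0,1]$, then $\tau_\epsilon\le e^{8/\epsilon}$.*

*Proof.* Let $\Phi_t=(\hat x^{(t)})^\top A\hat y^{(t)}$. Expanding one round gives
$$(t+1)^2\Phi_{t+1}\ge(t^2+2t)\Phi_t+t\operatorname{gap}^{(t)},$$
so $\Phi_{t+1}-\Phi_t\ge(t\operatorname{gap}^{(t)}-1)/(t+1)^2$. Sum over $t<\tau_\epsilon$ and use $t/(t+1)^2\ge1/(4t)$. This gives $\frac\epsilon4\ln\tau_\epsilon\le2$. ∎

**Definition 2.3** (Score process). Let $B$ be a symmetric integer matrix and $r$ an integer vector. The *score process* $(B,r)$ starts from the counts $z^{(0)}=0$ and has scores $S^{(s)}=r+Bz^{(s)}$. Step $s+1$ plays an action $b$ maximizing $S^{(s)}_b$ and sets $z^{(s+1)}=z^{(s)}+e_b$.

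- The process is *tie-free* if the maximizer is always unique.
- Its *excess* is $\max_{a,b}(B_{ab}-B_{bb})$.
- The *deficit* of action $a$ is $D^{(s)}_a=\max_bS^{(s)}_b-S^{(s)}_a$. We put $\Gamma^{(s)}=\sum_az_a^{(s)}D_a^{(s)}$.
- For $0<\gamma\le1$, the process is *$(\gamma,T)$-slow* if $\Gamma^{(s)}+s\ge\gamma s^2$ for all $s\le T$.

Adding a constant to all entries of $B$, or of $r$, changes none of these notions.

We define deficits of cumulative utilities in the same way. If $A$ is symmetric and the agents have played the same actions for $t$ rounds, then they have the same cumulative utilities, and
$$t^2\operatorname{gap}^{(t)}=\sum_v(\text{number of plays of }v)\cdot(\text{deficit of }v).\tag{1}$$

## 3 Main Result

For a positive integer $K\equiv3\pmod4$, let $V_K=\{0,\frac K{K+2},1\}$. This set is the image of $\{-K,0,2\}$ under an increasing affine map. Such a map preserves fictitious play and rescales the gap.

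**Theorem 3.1** (Three values). *Fix $K\equiv 3\pmod 4$. The implied constants below depend only on $K$.*

1. *Let $K\ge47$. For every sufficiently small $\epsilon$, there is an identical payoff game with payoffs in $V_K$ and $O(1/\epsilon^2)$ actions in which $\tau_\epsilon\ge2^{\Omega(1/\epsilon)}$.*
2. *Let $K\ge10^8$. For every sufficiently large $n$, there is an $n\times n$ identical payoff game with payoffs in $V_K$ in which $\tau_{2^{-n}}\ge2^{2^{\Omega(n)}}$.*

*In each game, the bound holds for at least 99% of the initial profiles, and from these profiles every best response is unique.*

**Theorem 3.2** (Two values). *Let the entries of $A$ take at most two values in $[0,1]$, and let each agent break ties by a fixed linear order on its actions. Then, from every initial profile, $\operatorname{gap}^{(t)}\le7/t$ for all $t\ge1$.*

Section 3.1 builds a three-valued matrix from a score process. Section 3.2 states the simulation lemma and derives Theorem 3.1, and Section 3.3 proves that lemma. Theorem 3.2 is proved in Appendix B.

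### 3.1 Construction and Analysis of the Payoff Matrix $A$

Fix a tie-free score process $(B,r)$ with $N$ actions and excess $E$. Suppose $|B_{ab}|\le M$ and $|r_a|\le R$, where $M$ and $R$ are positive integers. Fix $K\equiv3\pmod4$ with $K\ge16E+15$. Then $\ell=(K+1)/2$ is even and $\ell\ge8E+8$.

After adding constants, we may assume that $\max_ar_a=0$ and $\ell\le B_{ab}\le M':=2M+\ell$. Choose an integer $g\in[32M',34M']$ with $g\equiv-2\pmod{2\ell}$, and put $m=g\ell$.

The blocks of $A$ are $m\times m$ matrices indexed by $\mathbb Z_m=\{0,\dots,m-1\}$. The *offset* of entry $(i,j)$ is $j-i \bmod m$. Define
$$\pi(i)=(g+1)i+g/2 \pmod m.$$
We have $\pi(\pi(i))=i+g(g+2)i+g(g+2)/2$ and $2\ell\mid g+2$, so $\pi$ is an involution. The offset $q_i=\pi(i)-i=g/2+gi$ depends only on $i\bmod\ell$. We call its $\ell$ possible values *stations*.

**Definition 3.3.** The matrix $Z$ has the following nonzero entries in row $i$:

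- *Band:* $Z_{ii}=-K$, and $Z_{i,i\pm k}=2$ for $1\le k\le\ell/2$.
- *Hook:* $Z_{i,\pi(i)}=-K$, and $Z_{i,\pi(i)+k}=2$ for $1\le k\le\ell$.
- *Mirror:* $Z_{i,\pi(i-k)}=2$ for $1\le k\le\ell$.

The hook occupies offsets $q_i,\dots,q_i+\ell$. The mirror entries have offsets $q_{i-k}-k$, so one lies just before each station. In particular, each interval $(jg,(j+1)g)$ with $0\le j<\ell$ contains exactly one mirror offset. Since $g\ge32\ell$, all the listed positions are distinct.

The matrix $Z$ is symmetric, because $j=\pi(i)+k$ is equivalent to $i=\pi(j-k)$. Its row sums equal $6\ell-2K=2\ell+2$. The band will push play from each action of a block to the next. The hook supplies a second entry $-K$, which makes the row sum even.

Call an offset *free* if its cyclic distance from $0$ and from every station exceeds $\ell$. Then $Z$ vanishes at free offsets, $m/2$ is free, and every open interval of length at least $8\ell$ contains a free offset.

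For $1\le f\le4M'$ we have $m/f\ge8\ell$. We can therefore choose one free offset in each interval $(jm/f,(j+1)m/f)$, $0\le j<f$, so that the chosen set is closed under $d\mapsto m-d$. To do so, choose in the left half, reflect, and use $m/2$ for the middle interval when $f$ is odd.

Let $Y^f$ have entry $2$ at the chosen offsets and $0$ elsewhere. It is symmetric with row sums $2f$. Since $k$ consecutive offsets meet at most $kf/m+2$ of the intervals,
$$\text{any $k$ consecutive entries of a row of $Y^f$ sum to at most }2fk/m+4.\tag2$$

The *main actions* of $A$ are the pairs $(a,i)$, where $a$ is an action of $B$ and $i\in\mathbb Z_m$. We set $A_{(a,i),(b,j)}=X^{ab}_{ij}$, where
$$X^{ab}=Y^{4B_{ab}}\quad(a\ne b),\qquad X^{aa}=Z+Y^{4B_{aa}-\ell-1}.$$

**Observation 3.4.** *This part of $A$ is symmetric with entries in $\{-K,0,2\}$. Every row of $X^{ab}$ sums to $8B_{ab}$.*

Put $\theta_a=8(B_{aa}+E)/m$, and note that $\theta_a\le1$.

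**Proposition 3.5.** *For all $a$, $i$ and $1\le k\le m-1$,*
$$\sum_{d=1}^kX^{aa}_{i,i-d}\ge\theta_ak+1.$$

*Proof.* If $k\le\ell/2$, the sum is $2k$. Let $k>\ell/2$ and $f=4B_{aa}-\ell-1$. The sum covers the offsets $m-k,\dots,m-1$.

The band contributes at least $\ell$. If the entry $-K$ of the hook is included, then so are its $\ell$ entries equal to $2$, so the hook contributes at least $0$. The mirror contributes at least $2\lfloor k/g\rfloor$, and $Y^f$ contributes at least $2\lfloor kf/m\rfloor$. The total is at least
$$\ell-4+(2\ell+2f)\frac km\ \ge\ \ell-6+8B_{aa}\frac km\ \ge\ \theta_ak+1,$$
where the last step uses $\ell\ge8E+8$. ∎

**The preamble.** Define
$$o_{a,i}=\lfloor\theta_ai\rfloor-\sum_{j<i}X^{aa}_{ij}.$$
Proposition 3.5 and (2) give $-6\ell-5\le o_{a,i}\le0$. We want $(a,i)$ to begin with cumulative utility $8r_a+o_{a,i}$, which lies in $[-16R-6\ell-5,\,0]$.

Because $K$ is odd, there is $\kappa=\kappa(K,R)$ such that each integer in this interval is the sum of a word of length $\kappa$ over $\{-K,0,2\}$. Fix such a word for each $(a,i)$. Place the letters $-K$ first, so that all prefix sums are nonpositive.

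Add actions $p_0,\dots,p_{m\kappa}$, with $A_{p_jp_j}=-K$ and $A_{p_jp_{j+1}}=2$. For $1\le k\le\kappa$, let $A_{(a,i),p_{i\kappa+k}}$ be the $k$-th letter of the word of $(a,i)$. Extend symmetrically, and set all remaining entries to $0$. Each $p_j$ then has at most one nonzero entry against each block. This completes the definition of $A$.

### 3.2 Lower Bounds for Fictitious Play with Three Payoff Values

**Lemma 3.6** (Simulation). *Let $A$ be built as in Section 3.1 from a tie-free $(\gamma,T)$-slow process. Then $A$ has $O(NM)$ actions. Fictitious play from $(p_0,p_0)$ has unique best responses, never returns to $p_0$, and satisfies $\operatorname{gap}^{(t)}=\Omega(\gamma/M)$ for all $t\le T$. The implied constants depend only on $K$ and $R$.*

We apply this lemma to two processes.

**Lemma 3.7** (Staircase). *For every $N\ge4$, there is a tie-free $(1/64,\,2^{N-2})$-slow process with $N$ actions, excess $2$, $|B_{ab}|\le4N+2$ and $|r_a|\le2$.*

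*Proof.* Let $B$ be symmetric with
$$B_{kk}=4k+2,\qquad B_{k,k+1}=4k+4,\qquad B_{kl}=4k\quad(l\ge k+2).$$
Let $r_1=0$, let $r_k=-1$ for even $k$, and let $r_k=-2$ for odd $k\ge3$.

Each play of $k$ raises the score of $k+1$ by $2$ relative to $k$, and lowers every other score by at least $2$ relative to $k$. While only actions up to $k$ have been played,
$$S_{k+1}-S_k=r_{k+1}-r_k+2z_k-4z_{k-1},$$
with $z_0=0$. This number is odd. Hence the process plays $1,2,\dots,N$ in consecutive runs without ties, and then stays at $N$. The run lengths satisfy $d_1=1$ and $d_k\in\{2d_{k-1},2d_{k-1}+1\}$. Thus $2^{k-1}\le d_k<2^k$ for $k<N$.

Suppose step $s$ lies in run $k$, where $3\le k<N$. Then $s\le2^{k+1}$. Action $k-2$ has been played $d_{k-2}$ times and has deficit at least $2d_{k-1}$. Therefore $\Gamma^{(s)}\ge2^{2k-4}\ge s^2/64$. In the first two runs we have $s\le4$, so $s\ge s^2/64$. Finally, run $N-1$ alone has at least $2^{N-2}$ steps. ∎

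**Lemma 3.8** (Counter). *For every $N\ge3$, there is a tie-free $(2^{-O(N)},\,2^{2^{N-2}})$-slow process with at most $10N$ actions, in which all entries of $B$ and $r$ have absolute value at most $3\cdot10^6$.*

The proof of Lemma 3.8 is in Appendix A.

*Proof of Theorem 3.1.* For part 1, apply Lemma 3.6 to the staircase. This is allowed because $16\cdot2+15=47$. After rescaling to $V_K$, we have a game with $O(N^2)$ actions whose gap is at least $c/N$ for $2^{N-2}$ rounds, where $c=c(K)>0$. Take $N=\lfloor c/(2\epsilon)\rfloor$.

For part 2, apply Lemma 3.6 to the counter. Its excess is at most $6\cdot10^6$, so $K\ge10^8$ suffices. The game has $O(N)$ actions, and its gap is at least $2^{-O(N)}$ for $2^{2^{N-2}}$ rounds. Take $N=\lfloor\delta n\rfloor$, where the constant $\delta>0$ is so small that there are at most $n/200$ actions and the gap exceeds $2^{-n}$.

In both cases, now duplicate the row and the column of $p_0$ until its copies make up at least $199/200$ of the actions. In part 2, continue until there are exactly $n$ actions. If both agents start at copies of $p_0$, possibly different ones, then the subsequent play and the gaps are unchanged. These profiles make up a fraction at least $(199/200)^2>0.99$ of all initial profiles. ∎

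### 3.3 Passes Through a Block and Proof of Lemma 3.6

The matrix has $Nm+m\kappa+1=O(NM)$ actions. It is symmetric, so the agents act identically as long as best responses are unique.

**The preamble is played first.** Suppose $p_0,\dots,p_{t-1}$ have been played, where $1\le t\le m\kappa$. Then $p_t$ has cumulative utility $2$, the played actions have at most $4-K$, and all others have at most $0$. So $p_t$ is played next, and (1) gives $\operatorname{gap}^{(t)}\ge1/t\ge1/(m\kappa)$. After $t_0=m\kappa+1$ rounds, each $(a,i)$ has cumulative utility $8r_a+o_{a,i}$.

**Each pass simulates one step.** We prove by induction on $s$ that, after $t_0+ms$ rounds, each $(a,i)$ has cumulative utility $8S^{(s)}_a+o_{a,i}$, and that the next $m$ plays are $(b,0),\dots,(b,m-1)$. Here $b$ is the maximizer of $S^{(s)}$. By Observation 3.4, the second assertion for $s$ implies the first for $s+1$.

Write $S=S^{(s)}$, $\theta=\theta_b$ and $X=X^{bb}$. Suppose $(b,0),\dots,(b,j-1)$ have been played in the current pass, where $0\le j<m$. By the definition of $o_{b,j}$, action $(b,j)$ has cumulative utility
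$$8S_b+\lfloor\theta j\rfloor>8S_b+\theta j-1 .$$
We compare it with every other action.

*Case 1: $(b,i)$ with $i>j$.* By Proposition 3.5 with $k=i-j$, its cumulative utility is
$$8S_b+\lfloor\theta i\rfloor-\sum_{u=j}^{i-1}X_{iu}\le8S_b+\theta j-1.$$

*Case 2: $(b,i)$ with $i<j$.* Its cumulative utility is $8S_b+\lfloor\theta i\rfloor+\sum_{u=i}^{j-1}X_{iu}$. The entries missing from this sum are the $k=m-j+i$ entries that cyclically precede the diagonal. The whole row sums to $8B_{bb}\le\theta m$. By Proposition 3.5, the cumulative utility is at most
$$8S_b+\theta i+\theta m-\theta k-1=8S_b+\theta j-1.$$

*Case 3: $(a,i)$ with $a\ne b$.* We have $o_{a,i}\le0$ and $8B_{ab}\le\theta m$. By (2), its cumulative utility is at most $8S_a+\theta j+4$. It therefore trails $(b,j)$ by at least $8D_a^{(s)}-5\ge D_a^{(s)}\ge1$.

*Case 4: a preamble action.* It gains at most $2$ per pass, so its cumulative utility is at most $4-K+2(s+1)$. All entries of $B$ are positive integers, so $S_b\ge s$. The action therefore trails $(b,j)$ by at least $s+1$.

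Thus $(b,j)$ is the unique best response, which completes the induction.

**The gap stays large.** Let $t=t_0+ms+j\le T$ with $0\le j<m$. Each $(a,i)$ has been played at least $z_a^{(s)}$ times, and each of the $t_0\ge m$ preamble actions has been played once. Equation (1), together with Cases 3 and 4, gives
$$t^2\operatorname{gap}^{(t)}\ge m\,\Gamma^{(s)}+m(s+1)\ge m(\gamma s^2+1)\ge\tfrac12 m\gamma(s+1)^2.$$
Since $t\le(\kappa+1)m(s+1)$, we obtain $\operatorname{gap}^{(t)}\ge\gamma/(2(\kappa+1)^2m)=\Omega(\gamma/M)$. ∎

## 4 Conclusion

In two-player identical payoff games with payoffs in $[0,1]$ and fixed-order tie-breaking, fictitious play reaches an $\epsilon$-NE in $O(1/\epsilon)$ rounds when there are two payoff values. With three values, its worst case is $2^{\Theta(1/\epsilon)}$ rounds, as it is for unrestricted payoffs. The lower bounds hold under every tie-breaking rule, in games where any sequence of improving deviations ends within two steps. We have not optimized $K$, and we do not determine which other triples, such as $\{0,\frac12,1\}$, admit these lower bounds.

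## References

[1] J. Abernethy, K. A. Lai, A. Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. *SODA*, 2021.

[2] J. Abernethy, J. Lazarsfeld, A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

[3] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[4] A. Björner, L. Lovász, P. W. Shor. Chip-firing games on graphs. *European Journal of Combinatorics*, 1991.

[5] F. Brandt, F. Fischer, P. Harrenstein. On the rate of convergence of fictitious play. *Theory of Computing Systems*, 2013.

[6] G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.

[7] C. Daskalakis, Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*, 2014.

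[8] D. Fudenberg, D. M. Kreps. Learning mixed equilibria. *Games and Economic Behavior*, 1993.

[9] A. Kaznatcheev, D. A. Cohen, P. G. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. arXiv:1907.01218, 2019.

[10] A. Kaznatcheev, M. van Marle. Exponential steepest ascent from valued constraint graphs of pathwidth four. arXiv:2405.12906, 2024.

[11] D. Monderer, L. S. Shapley. Fictitious play property for games with identical interests. *Journal of Economic Theory*, 1996.

[12] I. Panageas, N. Patris, S. Skoulakis, V. Cevher. Exponential lower bounds for fictitious play in potential games. *NeurIPS*, 2023. arXiv:2310.02387.

[13] J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 1951.

[14] Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.

## A Proof of Lemma 3.8

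We first describe a counter whose last cell moves $2^{N-1}$ times. We then build a score process that executes the counter. Between consecutive moves of the last cell, the number of plays of that cell will at least double.

### A.1 The Counter

There are *cells* $0,\dots,N$. Cell $a$ is the *parent* of cell $a+1$, which is its *child*. There are *resting* states $u_i$ and *busy* states $v_{i,0},v_{i,1}$, where $i\in\mathbb Z_3$. The *track* $\mathcal T_i$ is the sequence
$$(u_i,\ v_{i,0},\ v_{i,1},\ u_{i+1}),$$
whose members have *positions* $0,1,2,3$. Two distinct states lie on at most one common track.

Cell $0$ has the single state $v_{0,0}$. Cells $1,\dots,N-1$ have all nine states. Cell $N$ has only the resting states, so for this cell the successor of $u_i$ on $\mathcal T_i$ is $u_{i+1}$.

A parent in state $u_i$ is *compatible* only with a child in state $u_{2i}$. A parent in state $v_{i,c}$ is compatible exactly with the states on $\mathcal T_{2i+c}$, and we say that it *prescribes* this track. A configuration is *legal* if all neighboring states are compatible. Initially cells $1,\dots,N$ are in state $u_0$, which is legal.

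A cell is *ready* if its parent is busy, its state has a successor on the prescribed track, and that successor is compatible with its child, if it has one. A *move* advances a ready cell to that successor.

**Proposition A.1.**

1. *In a legal configuration, at most one cell is ready.*
2. *A change of one cell that preserves legality is either a move or a step backward on the prescribed track.*
3. *In the sequence of moves from the initial configuration, consecutive moves are made by adjacent cells. Cell $N$ moves $2^{N-1}$ times, and each of its moves comes within $2N$ moves of its previous move or of the start.*

*Proof.* Consider a cell $1\le a<N$ on track $\mathcal T_i$. Its four states allow, respectively, the following sets of child states:
$$\{u_{2i}\},\qquad\mathcal T_{2i},\qquad\mathcal T_{2i+1},\qquad\{u_{2i+2}\}.$$
Only consecutive sets intersect, and they intersect in one resting state. A cell with a resting parent cannot change, and cell $N$ has only two states on each track. This proves part 2, and also shows that a cell with a busy child cannot change.

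A resting parent has a resting child, so the busy cells are $0,\dots,b$ for some $b<N$. Only cells $b$ and $b+1$ can change. If cell $b+1$ is at the start of its track, then it is ready and cell $b$ is not. If it is at the end, then it is not ready, and cell $b$ is ready unless $b=0$. This proves part 1.

Consequently, a traversal of a track by a cell $1\le a<N$ consists of a move of $a$, a traversal by $a+1$, a move of $a$, another traversal by $a+1$, and a final move of $a$. Cell $1$ makes one traversal. Part 3 follows. ∎

### A.2 The Score Process

Let $G=5000$. There is an action $(a,\sigma)$ for every state $\sigma$ of every cell $a$, and an action $\mathrm{skip}_a$ for $1\le a\le N$. This makes $10N-5$ actions. For $a\ge1$, *slot* $a$ consists of $\mathrm{skip}_a$ and the actions $(a,\sigma)$. The action of cell $0$ is in no slot.

Let $B=C+Q$, where $C$ and $Q$ are symmetric and have the following nonzero entries:

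- $C_{vw}=-15G$ if $v,w$ are in the same slot, including when $v=w$.
- $C_{vw}=7G$ if the slots of $v,w$ are adjacent on the cycle $1,\dots,N$.
- $Q_{(a,\sigma),(a,\sigma')}=-30G$ for all states $\sigma,\sigma'$ of cell $a$.
- $Q_{(a,\sigma),(a+1,\rho)}=G$ if $\sigma,\rho$ are incompatible.
- $Q_{(a,\sigma),(a+1,\rho)}=2G+\phi$ if $\sigma,\rho$ are compatible. Here $\phi$ is the position of $\rho$ on the track prescribed by $\sigma$, and $\phi=0$ if $\sigma$ is resting.

Let $r=c^{(0)}+h^{(0)}$, where:

- $c^{(0)}$ is $0$ on slot $1$ and on cell $0$, is $-14G$ on slot $N$, and is $-7G$ on the other slots.
- $h^{(0)}$ is $0$ on the skips. On $(a,\sigma)$ it is $-21G-\nu/11$ if $\sigma$ is the initial state of cell $a$, and $-22G-\nu/11$ otherwise. Here $\nu\in\{1,\dots,9\}$ numbers the states of a cell $a\ge1$, and $\nu=10$ for cell $0$.

We write the scores as $c+h$, with $c=c^{(0)}+Cz$ and $h=h^{(0)}+Qz$.

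We analyze this process as it stands. Multiplying $B$ and $r$ by $11$ afterwards preserves the play and does not decrease $\Gamma$. It gives integers of absolute value at most $11\cdot45G<3\cdot10^6$.

### A.3 The Order of Play

A cell *fires* when one of its actions is played. A slot *takes a turn* when one of its actions is played. A turn of slot $N$ completes a *sweep*, and we also count it as a firing of a fictitious cell $-1$, the parent of cell $0$.

A cell receives a *pulse* whenever its parent or child fires. The firings of a cell divide time into its *periods*, the first of which begins at the start. A period is *complete* when the firing that ends it has occurred.

For $a\ge1$, the *charge* of cell $a$ is $H_a=\max_\sigma h_{(a,\sigma)}$. The charge of cell $0$ is $H_0=h_{(0,v_{0,0})}+kG$, where $k$ is the number of completed sweeps. A pulse raises a charge by an amount in $[G,3G]$, and a firing lowers the cell's own charge by $30G$.

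**Proposition A.2.** *The process is tie-free, and the slots take turns in cyclic order. A firing cell plays its state with the largest value of $h$. Every period contains at most $38$ pulses, of which at most one comes from the child. Every complete period contains at least $7$ pulses from the parent.*

*Proof.* We use induction on time, with the additional invariant
$$H_0\le9G,\qquad H_a\le6G\quad(a\ge1).\tag3$$

*The next play.* Suppose $k$ sweeps are complete and slot $a$ is next in cyclic order. Split the entry $-15G$ of $C$ as $-14G-G$. Without the terms $-G$, the vector $c$ would be $0$ on slot $a$, $-14G$ on the preceding slot, and $-7G$ on the others, because each turn rotates this pattern by one slot. Hence $c=-kG$ on slot $a$, and $c\le-kG-7G$ on the other slots.

By (3), $\mathrm{skip}_a$ beats every action in another slot. The remaining candidates are the actions of slot $a$ and of cell $0$. Their scores have distinct fractional parts, so there is no tie. Cell $0$ fires if $H_0>\max\{0,H_a\}$. Otherwise slot $a$ takes its turn, and cell $a$ fires exactly when $H_a>0$.

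*The periods.* A firing occurs at a charge in $(0,9G]$. Every period, including the first, therefore starts with a charge in $(-30G,-21G]$. So a complete period contains at least $8$ pulses.

All pulses of cell $N$ come from its parent. Suppose each complete period of cell $a+1$ contains a firing of cell $a$. Then each period of $a$ contains at most one firing of $a+1$, so each complete period of $a$ contains at least $7$ firings of $a-1$. Downward induction on $a$ gives these two statements for all cells.

*The invariant.* A cell $a\ge1$ has nonpositive charge at the start and after each turn of its slot. Before its next turn, each neighbor fires at most once. For the neighbor $0$, this holds because two of its firings enclose at least $7$ sweep completions. Thus $H_a\le6G$.

Cell $0$ receives at most one pulse per step, and it fires immediately if $H_0>6G$. Thus $H_0\le9G$, and (3) is preserved. Finally, $39$ pulses in one period would raise a charge above $9G$. ∎

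Let $y_a$ be the number of firings of cell $a$ so far, with $y_{-1}=k$. Proposition A.2 gives
$$y_a\le y_{a-1},\qquad y_{a-1}+1\le40(y_a+1)\qquad(0\le a\le N).\tag4$$
The number of steps so far therefore satisfies
$$s\le N(k+1)+y_0\le(N+1)\,40^{N+1}(y_N+1).\tag5$$
In particular, every cell fires infinitely often.

### A.4 The Process Executes the Counter

The *current state* of a cell is the state it last played, or its initial state if it has not fired. If $\sigma$ is the current state of cell $a$, the *lag* of a state $\rho$ is $h_{(a,\sigma)}-h_{(a,\rho)}$. The deficit of $(a,\rho)$ is at least its lag.

As long as all configurations have been legal, the following facts hold for each cell $a\ge1$.

- **(L1)** A pulse in a state compatible with $\rho$ changes the lag of $\rho$ by at most $3$. A pulse in a state incompatible with $\rho$ raises it by at least $G$.
- **(L2)** A firing of cell $a$ lowers none of its lags, and leaves all of them nonnegative.
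- **(L3)** Every noninitial state starts with lag at least $G-1$. All lags remain above $-120$, by (L1), (L2) and Proposition A.2.

**Proposition A.3.** *Every change of a current state is a move of the counter.*

*Proof.* Assume this has been true so far, and let cell $a$ change from $\sigma$ to $\rho$. Just before this firing, the lag of $\rho$ is negative.

Fix a neighbor of $a$, and consider the current period of that neighbor. It contains at most $38$ firings of $a$, so it meets at most $39$ periods of $a$. Cell $a$ has therefore received fewer than $1600$ pulses during it.

Suppose the neighbor's current state is incompatible with $\rho$. By (L1) and (L3), the lag of $\rho$ was at least $G-120$ when that period began. By (L1) and (L2), it is now at least $G-120-3\cdot1600>0$, a contradiction.

So $\rho$ is compatible with every neighbor. By Proposition A.1, it remains to exclude a step backward. Suppose $\rho$ precedes $\sigma$ on their unique common track. In the period that is now ending, the lag of $\rho$ started at a nonnegative value. Each of the at least $7$ pulses from the parent raised it by at least $1$, and the child lowered it by at most $3$. The lag is therefore positive, again a contradiction. ∎

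### A.5 The Time Between Moves

For $1\le j\le2^{N-1}$, let $w_j$ be the value of $y_N$ just after the $j$-th move of cell $N$. That move takes the cell to $u_j$, with indices modulo $3$. Put $w_0=0$.

**Proposition A.4.** *All moves of the counter occur, and for $0\le j<2^{N-1}$,*
$$2w_j\le w_{j+1}\le2^{O(N)}(w_j+1).$$

*Proof.* *Upper bound.* Suppose cell $a$ becomes ready when $y_a=y$. By the end of its current period, it has received at most $38(y+1)$ pulses in total. Each pulse changes the difference between two of its $h$-values by at most $2G$. So the lag of its successor is then at most $80G(y+1)$.

No other cell can move before $a$ does. Until then, each further complete period lowers that lag by at least $7-3=4$. Thus $a$ moves before $y_a+1$ has grown by more than an absolute constant factor.

Consecutive moves are made by adjacent cells, whose values of $y_a+1$ differ by a factor of at most $40$, by (4). Hence $y_a+1$, evaluated for the moving cell, grows by at most a constant factor from one move to the next. Proposition A.1(3) now gives the upper bound.

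*Lower bound.* Let $\Sigma$ be the sum of the lags of the two noncurrent states of cell $N$. Every state of cell $N-1$ is compatible with at most two resting states. So by (L1), each pulse raises $\Sigma$ by at least $G-3$. By (L2), a firing of cell $N$ does not lower the sum of its lags. Therefore
$$\Sigma\ge(G-3)\,y_{N-1}\ge(G-3)\,y_N.\tag6$$

Just after move $j\ge1$ of cell $N$, the abandoned state $u_{j-1}$ has lag at most $120$, by (L3). So $u_{j+1}$ has lag at least $(G-3)w_j-120\ge120w_j$. Each period lowers this lag by less than $120$. At least $w_j$ further periods must pass before cell $N$ moves again. ∎

*Proof of Lemma 3.8.* It remains to prove slowness. Consider a time $s$ at which cell $N$ has made exactly $j<2^{N-1}$ moves. By (5), $s\le2^{O(N)}w_{j+1}$.

If $j\le2$, then $s\le2^{O(N)}$ by Proposition A.4, so $s\ge2^{-O(N)}s^2$.

Let $j\ge3$. From move $i\ge1$ until just before move $i+1$, cell $N$ plays $u_i$ exactly $w_{i+1}-w_i\ge w_i$ times. So both noncurrent states, $u_{j-1}$ and $u_{j-2}$, have been played at least $w_{j-2}$ times. By (6), one of them has deficit at least $w_{j-2}$. Proposition A.4 gives $s\le2^{O(N)}w_{j-2}$, and hence
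$$\Gamma^{(s)}\ge w_{j-2}^2\ge2^{-O(N)}s^2.$$

Finally, the last move of cell $N$ occurs no earlier than step $w_{2^{N-1}}\ge2^{2^{N-1}-1}>2^{2^{N-2}}$. ∎

## B Proof of Theorem 3.2

A constant matrix has gap zero. Otherwise, rescale the two values to $0$ and $1$. This preserves the play and does not decrease the gap. Put $F_{ij}=1-A_{ij}$.

Give the rows distinct numbers $\eta_i\in[0,1)$, with smaller numbers for rows preferred in ties. Define the *load*
$$L_i(t)=\eta_i+\sum_{s<t}F_{ij^{(s)}}.$$
Define the column loads $L'_j(t)$ in the same way. For $t\ge2$, each agent plays its unique action of minimum load. Denote the two minima by $\mu(t)$ and $\mu'(t)$. They are nondecreasing, and all loads at round $2$ lie in $[0,2)$.

Call a round a *loss* if its payoff is $0$. Let $T\ge2$ be the first round after round $1$ that is not a loss, with $T=\infty$ if there is none. From round $T$ on, the profile and the two minima stay constant.

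For $2\le s<T$, let $s^+$ be the first round $t$ with $\mu(t)\ge\mu(s)+1$ or $\mu'(t)\ge\mu'(s)+1$. Put $s^+=\infty$ if there is none.

**Proposition B.1.** *Let $2\le s<T$.*

1. *For every round $t$ with $s<t\le s^+$, we have $L_{i^{(s)}}(t)=\mu(s)+1$ and $L'_{j^{(s)}}(t)=\mu'(s)+1$.*
2. *If $s^+<T$, then round $s^+$ repeats the profile of round $s$, and both minima have risen by exactly $1$.*

*Proof.* Round $s$ adds $1$ to both loads in part 1. For $s<u<s^+$,
$$L'_{j^{(u)}}(u)=\mu'(u)<\mu'(s)+1\le L'_{j^{(u)}}(s)+1.$$
So column $j^{(u)}$ gained no load in round $s$, which means that $F_{i^{(s)}j^{(u)}}=0$. Hence row $i^{(s)}$ gains no load in round $u$. The same argument applies to column $j^{(s)}$, which proves part 1.

For part 2, assume by symmetry that $\mu(s^+)\ge\mu(s)+1$. By part 1, row $i^{(s)}$ has minimum load at round $s^+$, so it is played. That round is a loss, so $F_{i^{(s)}j^{(s^+)}}=1$. Column $j^{(s^+)}$ therefore gained load in round $s$, which gives $\mu'(s^+)\ge\mu'(s)+1$. By part 1 again, $j^{(s^+)}=j^{(s)}$. ∎

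**Proposition B.2.** *If $T<\infty$, then both minima stay below $4$.*

*Proof.* This is clear if $T=2$. Otherwise let $s_1=2^+$, and if $s_1<T$, let $s_2=s_1^+$. If $T\le s_1$ or $T\le s_2$, then Proposition B.1 shows that each minimum rises by at most $2$ after round $2$, which proves the claim. We show that the remaining case, $s_2<T$, is impossible.

In that case $\mu(s_2)=\mu(2)+2\ge2$. So every row gains load in some round $s\in[2,s_2)$. If $s<s_1$, then $s_1\le s^+\le s_2$. Round $s^+$ then repeats round $s$, and $\mu(s^+)=\mu(s)+1<\mu(s_2)$, so $s^+<s_2$. Thus every row gains at least $1$ during $[s_1,s_2)$.

Now consider a row played at a round $u\in[s_1,s_2)$. We have $u^+\ge s_2$, so its load at round $s_2$ is $\mu(u)+1<\mu(s_1)+2$. It therefore gains exactly $1$ during $[s_1,s_2)$. Both statements also hold for columns.

So the actions played during $[s_1,s_2)$ gain the least possible load over this interval. Let $\Delta$ be the vector of these gains, and let $P=s_2-s_1$. By induction on $t\ge s_1$, the loads at round $t+P$ equal the loads at round $t$ plus $\Delta$, and the two rounds have the same unique minimizers. The losing rounds $[s_1,s_2)$ are thus repeated forever, which contradicts $T<\infty$. ∎

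*Proof of Theorem 3.2.* Suppose first that $T<\infty$. Split the following sum according to whether $u=s$, $u<s$ or $u>s$, and apply Proposition B.2:
$$\sum_{s,u\le t}F_{i^{(s)}j^{(u)}}\le t+\sum_{s=2}^t\big(\lfloor\mu(s)\rfloor+\lfloor\mu'(s)\rfloor\big)\le7t.$$
The empirical profile therefore has payoff at least $1-7/t$, so its gap is at most $7/t$.

Suppose now that $T=\infty$. Take a row played in one of the rounds $2,\dots,t$, and let $s$ be the last such round. Proposition B.1(2) gives $s^+\ge t+1$. By Proposition B.1(1), the load of this row at round $t+1$ is at most $\mu(t+1)+1$, so its deficit is at most $1$. The row played in round $1$ has deficit at most $t$. The row agent can therefore gain at most $(t+(t-1))/t^2\le2/t$ by deviating. The same bound holds for the column agent. ∎
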